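# Optimal Voltage Control under Capacity Limits without Messages or a Common Clock in Linearized Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters that regulate a distribution feeder act at different rates, on delayed data, and with limited reactive power. Qu, Li and Dahleh proved that local controllers tolerate bounded delays if reactive power is unlimited and the stepsize is tuned to the network and the delay bound. Their optimality result covers one particular cost. We strengthen both of their convergence theorems on the same linearized model with a fixed operating condition, using new controllers that know neither the network nor any timing bound.

Our main controller respects capacity limits at all times. Whenever the limits are feasible, it converges to the exact constrained minimizer of any strongly convex sum of local convex costs and a loss term. Each bus reads only its own voltage, and there is no communication network or common clock. Delays and update gaps may grow subpolynomially, and the readings may carry persistent bounded martingale noise. Convergence is almost sure, at a slow polynomial rate.

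A simpler controller treats unlimited reactive power and voltage ranges of positive width. It reaches the range after polynomially many moves under arbitrarily long delays, provided each bus has boundedly many moves outstanding.

## I. Introduction

Distributed generation makes feeder voltages vary quickly, and inverters can counter this by adjusting their reactive power. Many feeders have no communication network and no reliable model, and their devices do not share a clock. It is therefore important to know what a bus can achieve from its own voltage readings.

Qu, Li and Dahleh [1] gave two answers for the linearized model $v=Xq+v^{par}$. Suppose that every bus updates at least once in $T_a$ steps, delays are at most $T_d$, and reactive power is unlimited. Their Theorem 3 shows that a local integral rule brings the voltages to the acceptable range if its stepsize satisfies
$$\epsilon<\frac{2}{\sigma_{\max}(X)+2\|X\|_FT_d}.$$
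Their Theorem 7 shows that a second rule also minimizes $\frac12q^TXq$ if
$$\epsilon<\frac{1}{\sigma_{\max}(X)+2\|X\|_F(2T_d+T_a)}.$$
They leave general costs and capacity limits open. The later solutions [2], [3] exchange messages between neighboring buses.

In this paper we keep the information structure of [1] and remove both stepsize conditions.

Algorithm A has the goal of [1, Theorem 3] and assumes ranges of positive width. It needs no bound on delays or update gaps, only an unknown bound on the number of moves that a bus has outstanding. It stops after polynomially many moves and tolerates arbitrary errors smaller than half the narrowest range (Theorem 1).

Algorithm B is our main result. It settles both open problems of [1] for strongly convex costs and feasible limits, under a timing assumption weaker than that of [1] and with bounded martingale measurement noise (Theorem 4). The buses make small, vanishing changes to their injections. Since every bus senses these changes, the buses fall into step. Since $X$ is symmetric, each bus can then measure its own component of the gradient of a network-wide penalty.

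Algorithm B thus passes information through the grid itself. It shows that local readings suffice in principle. Its proved rate is slow, and we do not claim that it is faster than methods that use messages.

### A. Related Work

The closest results are [2] and [3]. Qu and Li [2] solve problem (2) below with synchronous updates, messages between neighbors, known line parameters and small stepsizes. They assume smooth costs and strict feasibility. Magnússon, Qu and Li [3] allow bounded message delays and also control active power, which we do not. Their stepsize depends on the network and the delay bound.

Cavraro, Bolognani, Carli and Zampieri [4], [5] show that a large class of local rules has infeasible equilibria under capacity limits. This is often read as saying that a communication network is necessary [2], [3]. Algorithm B has memory and is time varying, so it lies outside that class. The local controllers of [6], [7] respect capacity limits but replace the voltage limits by a penalty. Dong and Cui [8] compute gradients of a network objective locally in order to learn feedback gains. They leave hard voltage limits and economic objectives to future work.

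The classical theory of unbounded delays rests on contraction in a maximum norm [9]. Other analyses use local delay bounds [10], elapsed time with bounded update gaps [11], or stepsizes computed from the current delay and a Lipschitz constant [12], [13].

Several of our tools are borrowed. The analysis of Algorithm A combines the margin argument for the perceptron [14] with virtual iterates [15]. Algorithm B draws on pulse-coupled oscillators [16], growing timeouts for unknown delays [17], and exact penalties [18]. Signaling through converter set points appears in power talk [19]. Measuring a gradient by slightly perturbing a symmetric physical system is the idea of equilibrium propagation [20].

Section II gives the model. Sections III and IV treat the two algorithms, and Section V concludes. The Appendix proves the main theorem.

## II. Preliminaries: Network Model and Control Problem

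### A. Linearized branch flow model

Consider a radial network with substation $0$ and buses $1,\dots,n$. In the simplified DistFlow model used in [1], the squared voltage magnitudes are
$$v(q)=Xq+v^{par},\qquad X_{il}=2\sum_{\ell\in\mathcal P_i\cap\mathcal P_l}x_\ell .\tag{1}$$
Here $q$ is the controlled reactive injection, $v^{par}$ is an unknown constant vector, $\mathcal P_i$ is the path from the substation to bus $i$, and $x_\ell>0$ is the reactance of line $\ell$.

The matrix $X$ is symmetric and positive definite [1, Lemma 1]. Its entries are positive if one line leaves the substation. Otherwise $X$ is block diagonal, and the dynamics and the objectives separate by feeder. We may therefore assume that $X_{il}>0$ for all $i,l$.

We write $\|q\|_X=(q^TXq)^{1/2}$, and $\|X\|_\infty$ for the largest row sum of $X$.

### B. Problem formulation

Time is discrete. Bus $i$ is active at an infinite set of times, called its *ticks*. At a tick $t$ it receives a reading
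$$y=v_i(q(s))+\xi,$$
where $s\in[0,t)$ is the *sample time* and $\xi$ is an error. It may then change its command $u_i$, which the injection $q_i$ follows after a delay. A bus can count its own ticks, but it is not told $t$, $s$, $n$ or $X$. Readings may arrive out of order.

The first goal is to bring the voltages into a box $[\underline v,\bar v]$. The second is to converge to the solution of
$$\min_q\ \sum_{i=1}^nf_i(q_i)+\frac\kappa2q^TXq\quad\text{s.t.}\quad \underline v\le v(q)\le\bar v,\quad q_i\in Q_i:=[\underline q_i,\bar q_i],\tag{2}$$
while keeping $q_i(t)\in Q_i$ at all times. Bus $i$ knows its own cost $f_i$, its own limits, and the weight $\kappa\ge0$. The problem of [1, Theorem 7] is the case $f_i=0$, $\kappa=1$, $Q_i=\mathbb R$.

Let $\chi_i(y)$ equal $1$ if $y>\bar v_i$, $-1$ if $y<\underline v_i$, and $0$ otherwise.

## III. A Decentralized Algorithm that Reaches the Range in Finitely Many Moves

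In this section reactive power is unlimited, as in [1].

### A. Algorithm A

Fix any $\epsilon>0$. Bus $i$ keeps a counter $r$, initially $0$. It ignores readings inside its range. On any other reading $y$ it makes the *move*
$$r\leftarrow r+1,\qquad u_i\leftarrow u_i-\frac{\epsilon}{\sqrt r}\,\chi_i(y).$$

A move based on sample time $s$ is added to $q_i$ at some finite time $t>s$. We call it *outstanding* at the times $s,\dots,t-1$.

**Assumption 1.** The sample times of each bus tend to infinity. No bus ever has more than $K$ outstanding moves.

The assumption of [1, Theorem 3] implies this with $K=T_d+1$. A bus that samples only after its previous move has taken effect has $K=1$, however long the delays are.

Let $M=\min_i(\bar v_i-\underline v_i)/2$, and let $q^\circ$ solve $v(q^\circ)=(\underline v+\bar v)/2$. For $0\le\nu<M$ put
$$\mu=\frac{M-\nu}2,\qquad a=\frac{\mu}{K\|X\|_\infty},\qquad \Gamma=\|q(0)-q^\circ\|_X+nW\|X\|_\infty^{1/2},$$
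where $W=0$ if $\epsilon\le a$ and $W=2\epsilon^2/a$ otherwise. These quantities appear only in the analysis.

**Theorem 1.** *Suppose that Assumption 1 holds and all errors satisfy $|\xi|\le\nu<M$. Then, for every $\epsilon>0$, each bus makes at most*
$$\Big(\frac{\Gamma^2}{2\mu\epsilon}+\frac W\epsilon\Big)^2$$
*moves, and all its later readings are in range. If there are no errors, then $v(q(t))\in[\underline v,\bar v]$ from a finite time on. At all times $q(t)$ lies in*
$$\mathcal E=\Big\{q:\ \|q-q^\circ\|_X\le\Gamma+\mu\sqrt{n/\|X\|_\infty}\Big\}.$$

The threshold $M$ cannot be raised. Errors of a size larger than $M$ can keep some bus's readings out of range under any controller.

Since the errors are arbitrary, they can also represent the linearization error.

**Corollary 2.** *Let the buses read exact samples of a nonlinear voltage map $V(q)$, such as a solution branch of the AC power flow equations. Suppose that $V$ is defined on $\mathcal E$ and that $\|V(q)-v(q)\|_\infty\le\nu<M$ there. Under Assumption 1, $V(q(t))\in[\underline v,\bar v]$ from a finite time on.*

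### B. Proof of finite convergence

Call a move *small* if its size is at most $a$, and *large* otherwise. Large moves have $r<(\epsilon/a)^2$, so their total size at each bus is at most $W$.

We build a virtual path that starts at $q(0)$ and applies the moves one at a time. For $s=0,1,\dots$, it first applies the large moves that take effect at time $s$, and then the small moves with sample time $s$. Let $\psi(q)=\frac12\|q-q^\circ\|_X^2$.

**Lemma 3.** *While the small moves with sample time $s$ are being applied, the virtual point is within $Ka$ of $q(s)$ in the maximum norm. Each small move $\alpha$ lowers $\psi$ by at least $\mu|\alpha|$.*

*Proof.* At this stage the virtual path has applied every move that took effect by time $s$. Every other move it has applied, including the current one, is small and outstanding at $s$. This proves the first claim.

Let $\alpha$ be a move of bus $i$ with reading $y$, and let $\hat q$ be the midpoint of the virtual step. Since $\psi$ is quadratic, it changes by $\alpha\,(v_i(\hat q)-v_i(q^\circ))$. The first claim gives
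$$|v_i(\hat q)-y|\le\|X\|_\infty Ka+\nu=\mu+\nu.$$
Moreover $|y-v_i(q^\circ)|>M$, and $\alpha$ has the sign opposite to $y-v_i(q^\circ)$. The change is therefore at most $-|\alpha|(M-\mu-\nu)=-\mu|\alpha|$. ∎

*Proof of Theorem 1.* A large move $\alpha$ raises the virtual distance $\|\cdot-q^\circ\|_X$ by at most $\ell=|\alpha|\,\|X\|_\infty^{1/2}$. Let $Z$ be the initial distance plus the sum of these numbers $\ell$ so far. By Lemma 3 the virtual distance never exceeds $Z$, and $Z\le\Gamma$.

A large move thus raises $\psi$ by at most $\frac12((Z+\ell)^2-Z^2)$. These bounds telescope, so the initial value of $\psi$ plus all its increases is at most $\Gamma^2/2$. Since $\psi\ge0$, the small moves have total size at most $\Gamma^2/(2\mu)$.

The first $N$ moves of a bus have total size at least $\epsilon\sqrt N$. Hence $\epsilon\sqrt N\le\Gamma^2/(2\mu)+W$, which is the stated bound. A reading that causes no move is in range. Since $q(t)$ is eventually constant and the sample times tend to infinity, error-free readings eventually equal the final voltages.

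Finally, $q(s)$ differs from a virtual point by a vector $p$ with $\|p\|_\infty\le Ka$. Then $\|p\|_X^2\le n\|X\|_\infty(Ka)^2=n\mu^2/\|X\|_\infty$, so $q(s)\in\mathcal E$. ∎

*Proof of Corollary 2.* Replace $V$ by $v$ outside $\mathcal E$. Theorem 1 applies to the modified system and shows that it never leaves $\mathcal E$. The modification therefore has no effect, and the final readings are the true voltages. ∎

## IV. A Decentralized Algorithm that Reaches the Optimum under Capacity Limits

Under capacity limits, a saturated bus may need help from buses whose own voltages are acceptable. We first explain how it could obtain that help if all buses acted together.

Suppose that the injections are $b$ and that bus $l$ sees $\zeta_l=\chi_l(v_l(b))$. Let every bus $l$ add the small *probe* $\delta(\rho\zeta_l+\kappa b_l)$ to its injection. The voltage at bus $i$ changes by $\delta[X(\rho\zeta+\kappa b)]_i$. Since $X=X^T$, this is $\delta$ times the $i$th component of a subgradient at $b$ of
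$$\rho\sum_l\operatorname{dist}\big(v_l(q),[\underline v_l,\bar v_l]\big)+\frac\kappa2q^TXq .$$
For large $\rho$, the first term is an exact penalty for the voltage limits.

The difficulty is that all buses must alternate between base and probe injections together. They have no clock, no leader and no bound on the delays, and their readings are noisy. Algorithm B marks the start of each round by an upward pulse. It marks the type of the round by the length of the preceding wait.

### A. Algorithm B

Each bus groups its ticks into consecutive *blocks*, the $j$th of which has $j$ ticks. Let $\bar y_j$ be the mean reading in block $j$. We drop the bus index from local variables.

The command $u$, the prepared command $u'$, the iterate $z$ and the base point $b$ all start at $q_i(0)$. The other variables start at $w=\tilde w=0$, $c=0$ and $k=R=2$, and the initial mode is *base*. Put
$$\gamma_k=\frac{\ln k}{k},\qquad \delta_k=k^{-2/3},$$
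and let $\Pi_h$ be the projection onto $[\underline q_i+h,\bar q_i-h]$.

At the end of block $j$, the bus increases $c$ by one and applies three rules.

1. **Issue.** If $c=R$, set $u\leftarrow u'$.
2. **Record.** If $c=R^2$, set $w\leftarrow\bar y_j$.
3. **Fire** in either of the following cases.
   - *Timeout:* $c=R^3$ in base mode, or $c=R^5$ in probe mode.
   - *Detection:* $c>R^2$ and $|\bar y_j-\bar y_{j-1}|>j^{-1/3}$.

A bus that fires sets $h=\min\{j^{-1/4},(\bar q_i-\underline q_i)/4\}$. If $c\le R^4$, it enters *probe* mode and sets
$$\tilde w\leftarrow w,\qquad u'\leftarrow\Pi_h\big(b+\delta_k(\chi_i(w)\ln k+\kappa b)\big).\tag{3}$$
If $c>R^4$, it enters *base* mode and sets, in this order,
$$z\leftarrow\arg\min_{x\in Q_i}\Big\{f_i(x)+\frac{w-\tilde w}{\delta_k}\,x+\frac{(x-z)^2}{2\gamma_k}\Big\},\quad k\leftarrow k+1,\quad b\leftarrow\Pi_{2h}(z),\quad u'\leftarrow b.\tag{4}$$
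In both cases it then emits a pulse and restarts its timer:
$$u\leftarrow\min\{u+h,\bar q_i\},\qquad c\leftarrow0,\qquad R\leftarrow1+\lceil j^{1/10}\rceil .\tag{5}$$

All buses run the same rule and store a fixed number of scalars. No parameter depends on the network, the timing, the noise level or the modulus of convexity.

### B. Convergence and optimality

**Assumption 2.** There is a nondecreasing function $L(t)=t^{o(1)}$ such that, for every bus $i$ and all large $t$:

- bus $i$ has a tick in $(t-L(t),t]$;
- a reading received at time $t$ has its sample time in $[t-L(t),t)$;
- $q_i(t)=u_i(t')$ for some $t'\in[t-L(t),t]$.

At every time, $q_i$ equals a present or past command. The errors at the successive ticks of each bus form a bounded martingale difference sequence.

The model of [1, Theorem 7] is the case of zero errors and constant $L=T_a+T_d+1$. Independent, bounded, zero-mean errors of any size are allowed.

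**Assumption 3.** Each $f_i:\mathbb R\to\mathbb R$ is convex. Either $\kappa>0$ or every $f_i$ is strongly convex. The limits satisfy $-\infty\le\underline q_i<\bar q_i\le\infty$ and $q_i(0)\in Q_i$, and problem (2) is feasible.

Problem (2) then has a unique solution $q^*$. Neither smoothness nor strict feasibility is required, and $\underline v_i=\bar v_i$ is allowed.

**Theorem 4.** *Under Assumptions 2 and 3, Algorithm B keeps $q_i(t)\in Q_i$ for all $i$ and $t$, and almost surely*
$$\|q(t)-q^*\|\le t^{-1/16+o(1)}\qquad(t\to\infty).$$
*In particular, the voltages converge to $v(q^*)\in[\underline v,\bar v]$.*

The exponent has not been optimized, and the $o(1)$ term depends on the instance and the run. The key step is that the buses fall into step from whatever state their early errors produce.

**Lemma 5.** *Under the assumptions of Theorem 4, almost surely the run eventually consists of consecutive cycles $m=m_0,m_0+1,\dots$. Each cycle is a base round followed by a probe round, and the following hold.*

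*(i) Every bus fires exactly once in each round, at its start, and enters the mode of that round.*

*(ii) Let $u'$ be the vector of commands prepared at these firings. Each bus $i$ records in that round a value $w$ with $|w-v_i(u')|\le m^{-1+o(1)}$.*

*(iii) Cycle $m$ takes place at times $t=m^{4+o(1)}$. During it every bus has $h=m^{-1/2+o(1)}$ and $k=m+O(1)$.*

Both proofs are in the Appendix.

## V. Conclusion

On the linearized model with a fixed operating condition, local voltage readings suffice to minimize a strongly convex cost of the form (2) under feasible voltage and capacity limits. This holds with an unknown network, subpolynomial delays and update gaps, and bounded martingale noise. If reactive power is unlimited and only a range of positive width must be reached, finitely many moves suffice under arbitrarily long delays, as long as each bus has boundedly many moves outstanding.

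Three questions remain. The rate in Theorem 4 is slow and asymptotic, and we have not tested the algorithms numerically, so a version fast enough to track changing loads is still needed. Algorithm B relies on the symmetry of $X$, which the AC model has only approximately. Finally, we do not know whether problem (2) can be solved locally under Assumption 1 alone.

## Appendix

### A. Proof of Lemma 5

By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the mean error in block $j$ is almost surely $O(\sqrt{\ln j/j})$ at every bus. Fix such a run. The rest of the argument is deterministic, and all statements are for sufficiently large $t$.

**Step 1: scales.** By time $t$ a bus has had between $t/L(t)-O(1)$ and $t$ ticks. Throughout $[t/2,2t]$, its block index and the duration of a block are therefore both $t^{1/2+o(1)}$. A firing in this interval sets $R=t^{1/20+o(1)}$.

Say that a duration has *order $p$* if it is $t^{1/2+p/20+o(1)}$. For $p=0,\dots,5$, the $R^p$ blocks after a firing last a time of order $p$. These $o(1)$ terms depend only on $L$ and on a finite initial part of the run, so they are uniform over buses and firings. A bounded number of durations of order at most $p$ sum to less than any duration of order $p+1$.

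Every bus fires again within a time of order at most 5, that is, within $t^{3/4+o(1)}$ steps. Hence the estimates apply to all timers running near time $t$. Successive firings of one bus are separated by a time of order at least 2. A timeout comes a time of order 3 or 5 after that bus's previous firing.

The three relevant amplitudes satisfy
$$\text{mean error}\le t^{-1/4+o(1)},\qquad j^{-1/3}=t^{-1/6+o(1)},\qquad h=t^{-1/8+o(1)}.\tag{6}$$
Commands prepared by (3) or (4) are at most $\bar q_i-h$, and $h$ never increases. Every pulse after a bus's first therefore has the full height $h$.

**Step 2: every detection has a recent cause.** There is a duration $S$ of order 0 with the following property. If no command has changed during the last $S$ steps, then each bus's last two blocks sampled one constant voltage. By (6), no detection then occurs.

A command changes only at a firing, or at the issue that follows it by a time of order 1. Hence there is a duration $H$ of order 1 such that:

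$(\ast)$ Every firing that is not a timeout occurs at most $H$ steps after a strictly earlier firing of some bus.

**Step 3: a long silence occurs.** Call a firing time $t$ *isolated* if no bus fired in $[t-t^{5/8},t)$. The length $t^{5/8}$ lies strictly between orders 2 and 3. We show that there are arbitrarily late isolated times.

Take $n+1$ consecutive intervals of length $4\lceil t^{5/8}\rceil$ starting at $t$. Each bus has at most one timeout in their union. So one interval $J$ contains no timeout.

Firings of one bus are at least $t^{3/5-o(1)}$ apart, so $J$ contains at most $t^{1/40+o(1)}$ firings. The first half of $J$ therefore contains a gap without firings of length at least $t^{3/5-o(1)}>H$. By $(\ast)$, no firing can occur between this gap and the end of $J$.

The next firing occurs before time $2t$ and follows a silence of at least $2t^{5/8}$ steps. It is therefore isolated.

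**Step 4: an isolated firing reaches every bus.** Let bus $l$ fire at an isolated time $t$. All buses have by then issued and recorded, so all are able to detect. The commands have been constant, at a vector $u$, for more than $S$ steps.

For a time of order 1 from $t$, the only changes of command are upward pulses. In this period $q(s)\ge u$ componentwise, and $q_l(s)=u_l+h$ once $s\ge t+L(2t)$. Since $X$ has positive entries, for those $s$ we have
$$v_i(q(s))\ge v_i(u)+X_{il}h\qquad\text{for every } i.\tag{7}$$

Consider the last block of bus $i$ that ends by time $t$, and the three blocks after it. The first of these four samples only $v_i(u)$. The third starts after $t$ and lasts more than $2L(2t)$ steps, so all samples of the fourth satisfy (7).

By (6), the means of the first and fourth blocks differ by more than three times the detection threshold. One of the three consecutive differences must exceed the threshold. Thus every bus fires, by detection or by timeout, within a time of order 0 after $t$. These firings start a *round*.

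**Step 5: the next round also starts at an isolated time.** No bus can fire a second time until a time of order 2 has passed. The earliest second firing is then more than $H$ steps after all earlier firings. By $(\ast)$ it is a timeout. It comes a time of order 3 or 5 after $t$, so it is isolated. By induction, the rest of the run consists of rounds.

In each round all prepared commands are issued within a time of order 1. Each bus records after a time of order 2, before the next round starts. Hence it records $v_i(u')$ with error at most $t^{-1/4+o(1)}$.

**Step 6: the modes agree.** If some bus is in base mode during a round, that round has a duration of order 3. Every bus then has $c\le R^4$ at its next firing, and all enter probe mode.

If all buses are in probe mode, the round has a duration of order 5. Every bus then has $c>R^4$ at its next firing, and all enter base mode. From the second round on, the modes therefore agree and alternate. This proves (i).

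A cycle starting at time $t$ lasts $t^{3/4+o(1)}$ steps, so cycle $m$ takes place at $t=m^{4+o(1)}$. Each counter $k$ increases exactly once per cycle. Claims (ii) and (iii) now follow from Step 5 and (6). ∎

### B. Proof of Theorem 4

Every command of bus $i$ lies in $Q_i$ by (3)–(5), and $q_i(t)$ is always a command. This proves the capacity claim. Fix a run for which Lemma 5 holds.

**Step 1: optimality conditions.** A finite convex function minimized under affine inequalities has Lagrange multipliers at a minimizer, without strict feasibility [21, Theorems 28.2 and 28.3]. Let $F_i$ be $f_i$ plus the indicator function of $Q_i$, and let $v^*=v(q^*)$. There is then a vector $\lambda$ such that, with $g^*=X(\lambda+\kappa q^*)$,
$$-g_i^*\in\partial F_i(q_i^*),\qquad \lambda_i(y-v_i^*)\le0\quad\text{for all }y\in[\underline v_i,\bar v_i].\tag{8}$$
For $\rho\ge\|\lambda\|_\infty$ it follows that
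$$(y-v_i^*)(\rho\chi_i(y)-\lambda_i)\ge0\qquad\text{for all }y\in\mathbb R.\tag{9}$$
Indeed, inside the range this is (8), and outside it the two factors have the same sign.

**Step 2: what one cycle measures.** In cycle $m$, let $z$, $b$ and $\tilde w$ be the vectors of iterates, base points and values recorded in the base round. Let $k_i$ be the counter of bus $i$. Put
$$e=z-q^*,\qquad \zeta_i=\chi_i(\tilde w_i),\qquad \rho=\ln m,\qquad\gamma=\gamma_m.$$
Since $|b_i-z_i|\le2h$, Lemma 5 gives
$$\|b-z\|+\|\tilde w-v(z)\|\le m^{-1/2+o(1)}.\tag{10}$$

The projection in (3) is inactive for large $m$. Indeed, if $\bar q_i$ is finite, then $b_i\le\bar q_i-2h$, and so
$$b_i+\delta_{k_i}(\zeta_i\ln k_i+\kappa b_i)\le\bar q_i-2h+\delta_{k_i}(\ln k_i+\kappa|\bar q_i|)\le\bar q_i-h.$$
The last step uses $\delta_{k_i}=O(m^{-2/3})$ and $h=m^{-1/2+o(1)}$. The lower limit is treated in the same way.

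By (1) and Lemma 5(ii), the quotient $(w-\tilde w)/\delta_k$ used by bus $i$ at the end of the cycle is
$$g_i=\sum_lX_{il}\frac{\delta_{k_l}}{\delta_{k_i}}(\zeta_l\ln k_l+\kappa b_l)+O\big(m^{-1/3+o(1)}\big).$$
Since $k_i=m+O(1)$, the ratios $\delta_{k_l}/\delta_{k_i}$, $\gamma_{k_i}/\gamma$ and $\ln k_l/\rho$ are all $1+O(1/m)$. Define $D$ by $\gamma D_i=\gamma_{k_i}(g_i-g_i^*)$. Then
$$D=X(\rho\zeta-\lambda)+\kappa Xe+\eta,\qquad \|\eta\|\le m^{-1/3+o(1)}+O(1/m)\|e\|.\tag{11}$$
We have not assumed that the iterates are bounded.

**Step 3: contraction.** By the symmetry of $X$, and by (9) and (10), for large $m$,
$$e^TX(\rho\zeta-\lambda)=(\tilde w-v^*)^T(\rho\zeta-\lambda)+(v(z)-\tilde w)^T(\rho\zeta-\lambda)\ge-m^{-1/2+o(1)}.$$
We also have
$$\|e\|\,m^{-1/3+o(1)}\le m^{-1/6}\|e\|^2+m^{-1/2+o(1)},\qquad \|D\|^2=O(\rho^2+\|e\|^2).$$
Together with (11), these bounds give
$$\|e-\gamma D\|^2\le\big(1-2\gamma\kappa\sigma_{\min}(X)+o(\gamma)\big)\|e\|^2+\gamma\,m^{-1/2+o(1)}.\tag{12}$$

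Let $\sigma_0\ge0$ be a common modulus of strong convexity of the $f_i$, chosen positive if $\kappa=0$. Then $\sigma:=\sigma_0+\kappa\sigma_{\min}(X)>0$.

The update (4) applies the proximal map of $\gamma_{k_i}F_i$ to $z_i-\gamma_{k_i}g_i$. By (8), the same map sends $q_i^*-\gamma_{k_i}g_i^*$ to $q_i^*$. It is Lipschitz with constant $(1+\gamma_{k_i}\sigma_0)^{-1}$. The new error at bus $i$ is therefore at most $|e_i-\gamma D_i|/(1+\gamma_{k_i}\sigma_0)$ in absolute value.

Write $E_m$ for $\|e\|^2$ in cycle $m$. By (12), for large $m$,
$$E_{m+1}\le(1-\sigma\gamma_m)E_m+\gamma_m\,m^{-1/2+o(1)}.$$

**Step 4: the rate.** Fix $\beta\in(0,1/2)$. For large $m$ we have $\sigma\gamma_m\ge1/m$, and the last term is at most $m^{-1-\beta}$. Thus
$$mE_{m+1}\le(m-1)E_m+m^{-\beta}.$$
Summing gives $E_m=O(m^{-\beta})$. Since $\beta<1/2$ is arbitrary, $\|z-q^*\|\le m^{-1/4+o(1)}$ in cycle $m$.

Every command in force during cycle $m$ differs from the iterate of cycle $m$ or $m-1$ by at most $m^{-1/2+o(1)}$. The actuation delay is shorter than a cycle. Hence $\|q(t)-q^*\|\le m^{-1/4+o(1)}$ throughout cycle $m$. Lemma 5(iii) gives $m=t^{1/4+o(1)}$, which completes the proof. ∎
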